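\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ro}{\textsc{ReadOnce}}
\newcommand{\rel}{\textsc{Relevance}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\F}{\mathbb{F}}
\newcommand{\blank}{\square}

\begin{document}

\title{ETH-Tight Bounds for Read-Once Detection\\ with Self-Joins or Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roy, Perduca and Tannen gave a polynomial-time algorithm that takes a conjunctive query without self-joins, a database, and the provenance graph of a query plan, and decides whether the lineage is read-once. We determine how many self-joins or unions such an algorithm can tolerate when the query is part of the input.

Let $N$ be the input size, provenance graph included. For a conjunctive query in which $s$ subgoals take part in self-joins, we solve the problem in time $2^{O(s^3)}N^{O(1)}$ and show that, under the Exponential Time Hypothesis (ETH), \emph{the cubic exponent is optimal}. This lower bound uses tables of arity about $s^2$. We also find the optimal exponent for smaller arities; for any fixed arity at least two it is $\Theta(s\log s)$. For a union of $r$ queries without self-joins, with the union performed last, the problem is coNP-hard and the optimal exponent under ETH is $\Theta(r)$.
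\end{abstract}

\section{Introduction}

The probability of a boolean query on a tuple-independent database is the probability of its \emph{lineage}, a monotone function with one variable per tuple. If the lineage is \emph{read-once}, that is, equivalent to an expression that mentions no variable twice, then one pass over that expression gives the probability. Sen, Deshpande and Getoor~\cite{SDG} and Roy, Perduca and Tannen~\cite{RPT} showed how to detect this for conjunctive queries without self-joins.

The algorithm of~\cite{RPT} starts from the \emph{provenance graph} of a query plan. It is polynomial in this graph, the database and the query together, although the lineage may have exponentially many prime implicants. It rests on the fact that, without self-joins, no derivation absorbs another. Two tuples therefore share a prime implicant exactly when the plan multiplies them. One self-join is enough to destroy this fact.

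\begin{example}
Let $Q()\,{:}{-}\,R(x,y),R(y,z)$, and let $R$ contain $t_1=(1,2)$, $t_2=(2,2)$ and $t_3=(2,3)$. The plan produces $t_1t_2+t_1t_3+t_2t_2+t_2t_3$, so it multiplies every pair of tuples. Yet the lineage is the read-once function $t_2+t_1t_3$.
\end{example}

The concluding section of~\cite{RPT} asks about larger classes of queries. It singles out unions of self-join-free queries, with the unions done last, as a promising case. Arbitrary queries are out of reach, since the problem is coNP-complete for monotone formulas~\cite{EMR,Koz}. This leaves a quantitative question.

\medskip\noindent
\textbf{Problem~} Given a query, a database and a provenance graph, of total size $N$, how does the cost of detecting read-once lineage grow with the number of self-joins, or with the number of unions?
\medskip

Suppose that $s$ subgoals are over tables that occur more than once, and that these tables have arity at most $\alpha$. For a single conjunctive query the answer is governed by
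\begin{equation}\label{eq:E}
E(s,\alpha)=s\,\ba\,\log\frac{2s^2}{\ba},\qquad\text{where }\ba=\min(\alpha,s^2).
\end{equation}
We give a deterministic algorithm with running time $2^{O(E)}N^{O(1)}$. Our main result is that ETH excludes time $2^{o(E)}N^{O(1)}$ whenever $\alpha\ge2$ is a reasonably smooth function of $s$ (Theorem~\ref{thm:lower}). Unions have a matching pair of bounds as well. The table shows three cases; the claims of optimality assume ETH.

\begin{center}
\begin{tabular}{l|c|c}
queries & optimal exponent & polynomial time up to\\ \hline
one query, unrestricted arity & $\Theta(s^3)$ & $s=O(\log^{1/3}N)$\\
one query, fixed arity $\alpha\geq2$ & $\Theta(s\log s)$ & $s=O(\log N/\log\log N)$\\
union of $r$ self-join-free queries & $\Theta(r)$ & $r=O(\log N)$
\end{tabular}
\end{center}

The cubic exponent does not come from query evaluation. There are only $s^s$ ways to map $s$ subgoals to $s$ tuples. It comes from the amount of information needed to establish that \emph{none} of these maps works, when the tuples are chosen in different parts of the plan. We construct a query, shaped like a crossword, that performs $\Theta(s^3)$ independent bit comparisons among $\Theta(s)$ tuples. In the other direction, a linear algebra argument shows that $O(s^3)$ bits always suffice.

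The self-join bounds also hold for deciding whether a tuple is \emph{relevant}, meaning that it lies in some prime implicant. Bienvenu, Figueira and Lafourcade~\cite{BFL} recently identified self-joins as the source of difficulty in that problem. Their reduction from Hamiltonian path gives a lower bound of $2^{\Omega(s)}$ under ETH. We are not aware of an earlier superlinear lower bound on the exponent for either problem.

\medskip\noindent
\textbf{Roadmap.~} Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:union} prove the lower bounds, and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:disc} derives the polynomial-time thresholds. We close with related work and open questions. Three supporting lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base two. A {\bf query} $Q$ is a union $Q_1\vee\dots\vee Q_r$ of nonempty boolean conjunctive queries. As in~\cite{RPT}, subgoals may contain constants. An underscore stands for variables that occur nowhere else. The {\bf lineage} of $Q$ on a database $I$ is the function $f$ with $f(W)=1$ iff the set of tuples $W\subseteq I$ satisfies $Q$. Its {\bf prime implicants} are the minimal such sets.

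A table is {\bf repeated} if it occurs twice in some disjunct, and {\bf simple} otherwise. We use the same words for its tuples and subgoals. Throughout, $s$ bounds the number of repeated subgoals in each disjunct, so we may take $s=0$ or $s\ge2$. The number $\alpha\ge1$ bounds the arity of the repeated tables. We define $E=E(s,\alpha)$ by~\eqref{eq:E}, with $E(0,\alpha)=0$.

A {\bf plan} evaluates each disjunct by selections, projections and joins, scanning each subgoal once, and takes the union last. Its {\bf provenance graph} $H$ is a circuit for $f$. The leaves are input tuples, the outputs of joins are $\cdot$-nodes, and the outputs of projections and of the union are $+$-nodes.

The {\bf terms} of a circuit are the lists of tuples obtained by expanding it using distributivity alone. Each term of $H$ has one entry for each subgoal of some disjunct. A list or set of tuples is {\bf thin} if it has at most one entry from each simple table and at most $s$ repeated entries in all. A circuit is thin if all its terms are, so $H$ is thin. We evaluate $f$ on a list by evaluating it on the underlying set. Every prime implicant of $f$ is the underlying set of a term of $H$.

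In the problem \ro{} we are given $Q$, $I$ and $H$, of total size $N$, and must decide whether $f$ is read-once. In \rel{} we are also given a tuple, and must decide whether it is relevant. Constant functions count as read-once, so fixing some variables of a read-once function leaves it read-once.

The {\bf co-occurrence graph} $G_{co}$ has the relevant tuples as vertices. Two of them are adjacent if they share a prime implicant. We use the following standard facts~\cite{CLB,CPS,GG}.
\begin{itemize}
\item In a read-once expression $g$, two variables are adjacent iff their least common ancestor is a $\cdot$-node. The terms of $g$, its prime implicants, and the maximal cliques of its co-occurrence graph coincide.
\item The graphs that arise this way are the \emph{cographs}, the graphs with no induced path on four vertices. One can recognize a cograph and recover $g$ from it in polynomial time, and $g$ is unique up to associativity and commutativity.
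\end{itemize}

We use {\bf ETH} through one consequence~\cite{IPZ,CFG}: there is a $\delta>0$ such that 3-colorability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\delta\nu})$. This problem is also NP-hard~\cite{GJS}.

\section{The Lower Bound for Self-Joins}\label{sec:lower}

This section proves our main result.

\begin{theorem}\label{thm:lower}
Assume ETH. Let $\alpha(s)\ge2$ be a nondecreasing integer function, computable in time $s^{O(1)}$, with $\alpha(s+1)=O(\alpha(s))$. Then neither \ro{} nor \rel{} can be solved in time $2^{o(E(s,\alpha(s)))}N^{O(1)}$. This holds already for single conjunctive queries with at most $s$ subgoals in total, all of arity at most $\alpha(s)$.
\end{theorem}

Taking $\alpha(s)=s^2$ excludes the exponent $o(s^3)$. Taking $\alpha(s)=2$ excludes $o(s\log s)$.

The construction has three integer parameters $p,q\ge2$ and $m\ge1$, with $m,q\le p^2$. On a first reading one may take $q=2$ and $m=p^2=\Theta(s)$, which gives the cubic bound.

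\subsection{From Coloring to Agreement}

An \emph{agreement instance} has $2p$ players, namely $p$ \emph{senders} and $p$ \emph{receivers}. A \emph{wire} $(u,v)\in[p]^2$ connects sender $u$ to receiver $v$. A \emph{message} is an $m\times m$ array $(\sigma_{ij})$ of permutations of $[q]$.

Each player has a list of \emph{options}, and an option puts a message on each of that player's $p$ wires. A \emph{selection} picks one option for every player. It \emph{agrees} if the two ends of every wire put the same message on it. A \emph{spoiler} is an option of sender~1 whose message on each wire is put there by no receiver option.

\begin{lemma}\label{lem:agree}
Let $\Gamma$ have $\nu$ vertices and maximum degree four. Let $\mu=\lceil\nu/p^2\rceil$ and suppose that $(q!)^{m^2}>3^{16\mu}$. In time $2^{O(p\mu)}(\nu mq)^{O(1)}$ we can build an agreement instance with a spoiler and $2^{O(p\mu)}$ options per player, which has an agreeing selection iff $\Gamma$ is 3-colorable.
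\end{lemma}

\begin{proof}
Split the vertices into at most $p\mu$ blocks of at most $p$ vertices, and give each sender at most $\mu$ blocks. Each edge shares a block with fewer than $8p$ other edges. We can therefore greedily divide the edges into $8p$ classes so that no two edges of a class touch the same block. Give each receiver eight classes.

Let $X_{uv}$ be the set of vertices of sender $u$ that are endpoints of edges of receiver $v$. Each class contributes at most $2\mu$ of them, so $|X_{uv}|\le16\mu$. Encode the 3-colorings of $X_{uv}$ as distinct messages. At least one message remains unused.

The options of a sender are all 3-colorings of its vertices. The options of a receiver are the 3-colorings of the endpoints of its edges that are proper on those edges. On wire $(u,v)$, an option puts the code of its restriction to $X_{uv}$. A selection agrees iff the receivers' colorings are restrictions of the coloring chosen by the senders. Such a selection exists iff $\Gamma$ is 3-colorable.

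Finally, give sender~1 one more option, made of unused messages. It is a spoiler and lies in no agreeing selection.
\end{proof}

If some receiver has no option then $\Gamma$ is not 3-colorable, so we assume that every player has one.

\subsection{The Crossword Query}

\paragraph{The database.}
There are two main tables, $R$ for the senders and $S$ for the receivers. Each has arity $m^2+3$. A tuple consists of an \emph{identifier}, a \emph{wire}, an \emph{index}, and an $m\times m$ array of \emph{letters}. Its \emph{tag} is the pair (wire, index).

All options have distinct identifiers. If option $o$ puts $(\sigma_{ij})$ on wire $w$, then the table of its player contains the tuples
\[
\bigl(o,\;w,\;c,\;(\sigma_{ij}(c))_{i,j\in[m]}\bigr),\qquad c\in[q].
\]
Let $T_o$ be the set of all $pq$ tuples of $o$. The table $R$ also has a special tuple $\star$, with a fresh identifier, wire $(1,1)$, index $0$, and the letter $1$ in every cell.

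Let $\bot$ be a fresh value and let $\blank=(\bot,\bot)$ be the \emph{blank tag}. The remaining tuples are called \emph{fixed}, and $\Phi$ denotes the set of all of them.
\begin{itemize}
\item For $j\in[m]$ and $e\in[q]$, the table $R$ has a \emph{filler} with the letter $e$ throughout column $j$ of its array and $\bot$ in every other attribute.
\item For $i\in[m]$ and $e\in[q]$, the table $S$ has a filler with the letter $e$ throughout row $i$ of its array and $\bot$ in every other attribute.
\item A table $C$ of arity six holds the triples of tags $(\blank,\blank,\blank)$, $(\blank,\tau,\tau)$ and $(\tau,\blank,\tau)$, for all $\tau\in[p]^2\times\{0,\dots,q\}$.
\item A binary table $D$ holds the pairs $(c,d)\in\{0,\dots,q\}\times[q]$ with $c\ne d$.
\end{itemize}

\paragraph{The query.}
The query is the conjunction of three parts with disjoint variables.

The \emph{fixed part} has one variable-free subgoal for each tuple of $\Phi$.

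The \emph{selection part} has a variable $z_u$ for each sender $u$, and the subgoals $R(z_u,w,c,\_)$ for all wires $w$ of $u$ and all $c\in[q]$. Here $w$ and $c$ are constants. Each receiver has the analogous subgoals over $S$. This part holds in $W$ iff every player has an option $o$ with $T_o\subseteq W$.

The \emph{crossword part} has a variable $x_{ij}$ for each cell. Let $X_i$ be the array with $x_{i1},\dots,x_{im}$ in row $i$ and underscores elsewhere. Let $X'_j$ be the array with $x_{1j},\dots,x_{mj}$ in column $j$ and underscores elsewhere. The subgoals are
\begin{align*}
&R(\_,\tau_i,X_i),\quad C(y_{i-1},\tau_i,y_i) &&(i\in[m]),\\
&S(\_,\tau'_j,X'_j),\quad C(y'_{j-1},\tau'_j,y'_j) &&(j\in[m]),\\
&D(c,d).
\end{align*}
Here $y_0=y'_0=\blank$, $y_m=(w,c)$ and $y'_m=(w,d)$, where $w,c,d$ are now variables. Every other $y_i,y'_j$, and every $\tau_i,\tau'_j$, is a pair of fresh variables.

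The number of subgoals is
\begin{equation}\label{eq:count}
\bigl(2mq+2p^2(q+1)+1+q^2\bigr)+2p^2q+(4m+1)\;\le\;11p^2q .
\end{equation}

\paragraph{Correctness.}
Two non-filler tuples $t\in R$ and $t'\in S$ \emph{clash} if they have the same wire, different indices, and the same letter in some cell.

\begin{lemma}\label{lem:cross}
A set $W\supseteq\Phi$ satisfies the crossword part iff it contains two clashing tuples.
\end{lemma}

\begin{proof}
Suppose the crossword part holds. The subgoal $D(c,d)$ makes $c$ and $d$ distinct indices, so $y_m\neq\blank$. In the sequence $y_0,\dots,y_m$, the first non-blank tag $y_i$ equals $\tau_i$, and the tag cannot change afterwards. Hence the $i$th $R$-subgoal is mapped to a tuple with tag $(w,c)$. Likewise, for some $j$ the $j$th $S$-subgoal is mapped to a tuple with tag $(w,d)$. Both tuples have the value of $x_{ij}$ in cell $(i,j)$, so they clash.

Conversely, let $t$ and $t'$ clash in cell $(i,j)$. Fill row $i$ of the grid $(x_{i'j'})$ from row $i$ of $t$, and column $j$ from column $j$ of $t'$. These agree where they cross. Put $\bot$ in all other cells. Map the $i$th $R$-subgoal to $t$ and the $j$th $S$-subgoal to $t'$.

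Every other row of the grid has a single letter, in column $j$, so it is matched by a filler of $R$. Every other column has a single letter, in row $i$, so it is matched by a filler of $S$. Exactly one tag $\tau_i$ and one tag $\tau'_j$ are non-blank. The two chains of $C$-subgoals can therefore be satisfied, and they end in the tags of $t$ and $t'$. These have the same wire and different indices, so $D(c,d)$ holds.
\end{proof}

\begin{lemma}\label{lem:lineage}
The following are equivalent: (i) some selection agrees; (ii) $\star$ is relevant; (iii) the lineage $f$ is not read-once.
\end{lemma}

\begin{proof}
The sets $T_o$ are disjoint, so
\[
g=\prod_{t\in\Phi}t\;\cdot\prod_{\text{players}}\ \sum_{\text{options }o}\ \prod_{t\in T_o}t
\]
is a read-once expression. By Lemma~\ref{lem:cross}, $f(W)=1$ iff $g(W)=1$ and $W$ contains a clash.

Two permutations $\sigma,\sigma'$ of $[q]$ are equal iff $\sigma(c)\neq\sigma'(d)$ for all $c\ne d$. Thus a sender option and a receiver option have clashing tuples iff they put different messages on their common wire.

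If no selection agrees, then every $W$ with $g(W)=1$ contains a clash. So $f=g$, and both (ii) and (iii) fail.

Now suppose that a selection agrees, and let $W$ consist of $\Phi$ and the tuples of the selected options. Then $g(W)=1$ and $f(W)=0$. Some tuple of receiver~1 in $W$ has wire $(1,1)$ and the letter $1$ in cell $(1,1)$. It clashes with $\star$, so $f(W\cup\{\star\})=1$. This proves (ii).

For (iii), let $t$ be a tuple of the selected option of sender~1. Let $o^*$ be the spoiler, and let $Z\subseteq T_{o^*}$ consist of its tuples that clash with a tuple of $W$. Each of the $p$ wires contributes to $Z$, so $|Z|\ge2$. Leave the variables of $Z\cup\{t\}$ free, set the rest of $W\cup T_{o^*}$ to $1$, and set all other variables to $0$. Then $f$ becomes
\[
\Bigl(t+\prod_{z\in Z}z\Bigr)\Bigl(\sum_{z\in Z}z\Bigr)\;=\;\prod_{z\in Z}z+\sum_{z\in Z}tz .
\]
This function has several prime implicants, but its co-occurrence graph is complete and so has one maximal clique. It is not read-once, and hence neither is $f$.
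\end{proof}

\paragraph{Size of the provenance graph.}
We use the following plan. For each player, project its selection subgoals onto its one shared variable, join them, and project that variable away. In the crossword part, project each subgoal onto the variables that it shares with other subgoals, join the results in any order, and project everything away. Finally join these boolean results and the fixed subgoals.

The shared variables of the crossword are $m^2$ cells, each with at most $q+1$ values, and $O(m)$ others, each with at most $p^2+q+2$ values. So $H$ can be built in time polynomial in $|Q|$, $|I|$ and
\begin{equation}\label{eq:size}
(q+1)^{m^2}(p^2+q+2)^{O(m)} .
\end{equation}

\paragraph{Binary tables.}
When $m=1$ all arities are at most six, and we can reduce them to two. Replace each tuple $t=P(c_1,\dots,c_k)$ by the $k$ \emph{pieces} $P_i(t,c_i)$, where $t$ serves as a fresh value. Replace each subgoal $P(x_1,\dots,x_k)$ by $P_1(y,x_1),\dots,P_k(y,x_k)$, with $y$ fresh.

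In the lineage, this replaces each tuple by the product of its pieces. Lemma~\ref{lem:lineage} is therefore preserved, with any piece of $\star$ in place of $\star$. The plan first joins the pieces on $y$, at polynomial cost. The query now has at most $66p^2q$ subgoals.

\subsection{Choosing the Parameters}

The following calculation is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:param}
For all large $s$ and all $\alpha\ge2$ one can compute $p,q\ge2$ and $m\ge1$ such that
\begin{enumerate}
\item $m,q\le p^2$ and $66p^2q\le s$;
\item $m=1$ or $m^2+3\le\alpha$;
\item $p^2m^2\log(q!)=\Theta(E)$ and $m^2=O(E/s)$;
\item $p$ and $E/p^2$ tend to infinity with $s$.
\end{enumerate}
All these estimates are uniform in $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma$ have $\nu$ vertices and maximum degree four. For a large constant $\gamma$, take the least $s$ with $E=E(s,\alpha(s))\ge\gamma\nu$. The assumptions on $\alpha$ give $E(s,\alpha(s))=O(E(s-1,\alpha(s-1)))$, so $E=\Theta(\nu)$. Also $s\le E$, and $s$ tends to infinity with $\nu$.

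Take $p,q,m$ from Lemma~\ref{lem:param}. By item~4, $\mu=\lceil\nu/p^2\rceil\le2\nu/p^2$ for large $\nu$. By item~3, $m^2\log(q!)=\Omega(\gamma\nu/p^2)$, with an absolute constant. For large enough $\gamma$ we thus have $(q!)^{m^2}>3^{16\mu}$, and Lemma~\ref{lem:agree} applies.

Build the query, the database and $H$ as above, using binary tables if $m=1$. By~\eqref{eq:count} and items 1 and~2, there are at most $s$ subgoals, all of arity at most $\alpha(s)$.

Each player has $2^{O(\nu/p)}=2^{o(\nu)}$ options. The logarithm of~\eqref{eq:size} is $O(m^2\log s)=O(E\log s/s)=o(\nu)$. The instance is therefore built in time $2^{o(\nu)}$, and $N=2^{o(\nu)}$. By Lemma~\ref{lem:lineage}, an algorithm for either problem with running time $2^{o(E)}N^{O(1)}$ would decide 3-colorability in time $2^{o(\nu)}$.
\end{proof}

\section{The Lower Bound for Unions}\label{sec:union}

Unions need a much simpler construction. Every disjunct below mentions every table exactly once, so no derivation absorbs another, and the co-occurrence graph can still be computed as in~\cite{RPT}. The problem is hard nevertheless.

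\begin{theorem}\label{thm:union}
For unions of $r$ conjunctive queries without self-joins, \ro{} is coNP-hard, and under ETH it cannot be solved in time $2^{o(r)}N^{O(1)}$. This holds even if all tables are unary and each disjunct has read-once lineage.
\end{theorem}

\begin{proof}
Take a graph of maximum degree four on $\nu$ vertices, and add two isolated edges $uu'$ and $vv'$. It now has $r\le2\nu+2$ edges. For each vertex $w$, let $T_w$ be a unary table with the three tuples $1,2,3$. For each edge $ab$, form the disjunct
\[
Q_{ab}()\,{:}{-}\ T_a(x),\ T_b(x),\ \ T_w(\_)\ \text{ for all }w\ne a,b .
\]
Its lineage is $\bigl(\sum_cT_a(c)T_b(c)\bigr)\prod_{w\neq a,b}\sum_cT_w(c)$. This is read-once, and the obvious plan computes it in polynomial size.

The union says that every vertex has a color and that the ends of some edge have a color in common. If the graph is not 3-colorable, its lineage is the read-once expression $\prod_w\sum_cT_w(c)$.

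Otherwise let $\chi$ be a proper coloring. Leave free the variables $t_u=T_u(\chi(u))$, $z_u=T_u(\chi(u'))$, $t_v=T_v(\chi(v))$ and $z_v=T_v(\chi(v'))$. Set $T_w(\chi(w))=1$ for $w\ne u,v$, and set all other variables to $0$. The lineage becomes
\[
(t_u+z_u)(t_v+z_v)(z_u+z_v)=t_uz_v+z_vz_u+z_ut_v .
\]
Its co-occurrence graph is a path on four vertices, so it is not read-once.
\end{proof}

\section{Computing the Read-Once Form}\label{sec:algo}

One algorithm matches both lower bounds.

\begin{theorem}\label{thm:upper}
Given $Q$, $I$ and $H$, a deterministic algorithm running in time
\[
2^{O(r(1+E(s,\alpha)))}\,N^{O(1)}
\]
finds the relevant tuples and the co-occurrence graph, decides whether the lineage is read-once, and if so returns its read-once form.
\end{theorem}

The main task is to search a thin circuit for a term on which $Q$ is \emph{false}. We first show that falsity can be verified from a sketch of $O(1+E)$ bits per disjunct.

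\subsection{Short Refutations}

Fix a disjunct $Q_d$ and let $\mathcal A$ be its set of repeated subgoals. For a thin set $W$, an \emph{assignment} maps each $A\in\mathcal A$ to a repeated tuple $t_A\in W$. There are at most $s^s$ assignments. If $\mathcal A$ is empty there is exactly one.

We encode data as vectors in $\F_2^\ell$, with $\ell=N^{O(1)}$. A \emph{key} is a function $\kappa$ from repeated tuples to $\F_2^\ell$. A \emph{register} is a function of the form $\lambda(W)=\lambda^0+\sum_t\lambda^t$, where $t$ ranges over the simple tuples of $W$ and $\lambda^0,\lambda^t\in\F_2^\ell$. The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:normal}
In polynomial time we can compute keys $\kappa_1,\dots,\kappa_K$, registers $\lambda_0,\dots,\lambda_J$, and a list of \emph{conditions} of the forms
\[
\kappa_i(t_A)=\kappa_j(t_B)\qquad\text{and}\qquad\kappa_i(t_A)=\lambda_j(W),
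\]
such that a thin set $W$ satisfies $Q_d$ iff $\lambda_0(W)=0$ and some assignment meets all the conditions. If $\alpha\le s$, then $K\le\alpha+1$ and $J\le s(\alpha+1)$. If $\alpha>s$, then $K\le2\ba$ and $J\le s$.
\end{lemma}

Call a vector \emph{active} for $W$ if it is $0$, the value of a register on $W$, or the value of a key on a tuple of $W$. There are $O(s^3+1)$ active vectors.

\begin{lemma}\label{lem:hash}
For some $b=O(\log(s+2))$, we can list in polynomial time a family $\mathcal H$ of linear maps $\F_2^\ell\to\F_2^b$ with the following property. For every thin $W$, at least half of the maps are injective on the active vectors of $W$.
\end{lemma}

Hashing alone would leave $s^3\log s$ bits when $\alpha\ge s^2$. We therefore also discard most of the hashed values.

A \emph{mask} is a set $M\subseteq[K]\times\F_2^b$. If $\alpha\le s$, we allow only the full mask. If $\alpha>s$, we allow all masks with at most $2(s^2+1)$ elements.

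Fix $h\in\mathcal H$ and a mask $M$. The \emph{shadow} of a repeated tuple $t$ is the vector whose $i$th entry is $h\kappa_i(t)$ if $(i,h\kappa_i(t))\in M$, and $*$ otherwise. The \emph{sketch} of $W$ consists of the set of shadows of its repeated tuples, together with the sums $\sum_th\lambda_j^t$ over its simple tuples, for $0\le j\le J$. These sums determine the values $h\lambda_j(W)$.

Each condition and each $c\in\F_2^b$ give a \emph{test} on assignments:
\[
[h\kappa_i(t_A)=c]=[h\kappa_j(t_B)=c]\qquad\text{or}\qquad[h\kappa_i(t_A)=c]=[h\lambda_j(W)=c],
\]
where brackets denote truth values. A test of the first kind is \emph{visible} if $(i,c),(j,c)\in M$. A test of the second kind is visible if $(i,c)\in M$.

We say that $(h,M)$ \emph{refutes} $W$ if $h\lambda_0(W)\ne0$ or every assignment fails a visible test. The outcome of a visible test depends only on shadows and hashed registers. Refutation can therefore be checked from the sketch, in time $s^sN^{O(1)}$.

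\begin{lemma}\label{lem:refute}
Let $W$ be thin. If $(h,M)$ refutes $W$, then $W$ does not satisfy $Q_d$. Conversely, if $W$ does not satisfy $Q_d$ and $h$ is injective on its active vectors, then $(h,M)$ refutes $W$ for some allowed mask $M$.
\end{lemma}

\begin{proof}
An assignment that meets a condition passes all its tests. This gives the first claim.

For the second, if $\lambda_0(W)\ne0$ then $h\lambda_0(W)\ne0$ and we are done. Otherwise every assignment violates a condition. By injectivity it then fails a test, namely the one in which $c$ is the hash of the left side. If $\alpha\le s$, all tests are visible, and again we are done.

Suppose $\alpha>s$. Describe an assignment by the bits $z_{A,t}=[t_A=t]$, where $A\in\mathcal A$ and $t$ is a repeated tuple of $W$. There are at most $s^2$ such bits, and over $\F_2$ we have
\[
[h\kappa_i(t_A)=c]=\sum_{t:\ h\kappa_i(t)=c}z_{A,t}.
\]
Since $W$ is fixed, each test says that some affine form in these bits vanishes. The affine forms make up a space of dimension at most $s^2+1$. Choose at most $s^2+1$ tests whose forms span the forms of all tests.

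An assignment that passed the chosen tests would pass every test. So every assignment fails a chosen test. Each test needs at most two pairs in $M$ to be visible, so some allowed mask makes all the chosen tests visible.
\end{proof}

\begin{lemma}\label{lem:count}
There are $2^{O(1+E)}$ allowed masks. For each $(h,M)$, thin sets have $2^{O(1+E)}$ different sketches.
\end{lemma}

\begin{proof}
For $s=0$ both numbers are constant, so let $s\ge2$. If there are $T$ possible shadows, there are at most $2^{(J+1)b}(T+1)^s$ sketches.

If $\alpha\le s$, there is one mask and $T\le2^{b(\alpha+1)}$. The number of sketches is $2^{O(s\alpha\log s)}$, and $E\ge s\alpha\log s$.

If $\alpha>s$, then $s\le\ba\le s^2$. The function $x\log(2s^2/x)$ is concave, and it is at least $s\log s$ at both $x=s$ and $x=s^2$. Hence $E\ge s^2\log s$. This covers the $(K2^b+1)^{2(s^2+1)}=2^{O(s^2\log s)}$ masks and the $O(s\log s)$ register bits.

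To count shadows, let $M$ have $d_i$ pairs with first entry $i$. By the inequality of arithmetic and geometric means, and since $K\le2\ba$,
\[
T\le\prod_{i=1}^K(1+d_i)\le\Bigl(1+\frac{|M|}{2\ba}\Bigr)^{2\ba}\le\Bigl(\frac{3s^2}{\ba}\Bigr)^{2\ba}.
\]
Therefore $(T+1)^s=2^{O(E)}$.
\end{proof}

\subsection{Searching a Thin Circuit}

We need the hitting sets of Linial, Luby, Saks and Zuckerman~\cite{LLSZ}. Given $n$, $k$ and $\varepsilon$, their deterministic algorithm runs in time $(nk/\varepsilon)^{O(1)}$. It lists a subset of $[n]^k$ that meets every product set $B_1\times\dots\times B_k$ of density at least $\varepsilon$.

\begin{lemma}\label{lem:search}
Let $F$ be a thin circuit of size $N^{O(1)}$, and let $X_1,X_2,Z$ be sets of tuples. In time $2^{O(r(1+E))}N^{O(1)}$ we can decide whether $F$ has a term $W$ that avoids $Z$ and satisfies $f(W\setminus X_1)=f(W\setminus X_2)=0$.
\end{lemma}

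\begin{proof}
There are $2r$ \emph{tasks}: task $(d,e)$ is to show that $W\setminus X_e$ does not satisfy $Q_d$. Use the same $\ell$, $b$ and $\mathcal H$ for all of them. Choose a pair $(h,M)$ for each task. The tuple of maps ranges over a hitting set in $\mathcal H^{2r}$ with $\varepsilon=4^{-r}$, and the masks range over all allowed choices.

For each choice, the \emph{joint sketch} of a term $W$ lists the sketches of the sets $W\setminus X_e$ for all tasks. Make all nodes of $F$ binary. Working upwards, compute at each node the set of joint sketches of its terms that avoid $Z$.
\begin{itemize}
\item A leaf in $Z$ gets the empty set. Any other leaf gets its own joint sketch.
\item A $+$-node gets the union of the sets of its children.
\item A $\cdot$-node combines each pair of joint sketches from its two children, by adding the register sums and uniting the sets of shadows.
\end{itemize}
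Every term of a node is part of a term of the root, so it is thin. In particular no simple tuple is added twice, and the last rule is correct. Accept if, for some choice, some joint sketch at the root gives a refutation in every task.

By Lemma~\ref{lem:refute}, we accept only if the required term exists. If such a term $W$ exists, then in each task at least half of $\mathcal H$ is injective on the active vectors of $W\setminus X_e$. The hitting set contains a tuple of maps that is injective in all tasks at once. Lemma~\ref{lem:refute} then supplies the masks, and we accept.

By Lemma~\ref{lem:count}, there are $2^{O(r(1+E))}N^{O(1)}$ choices, and $2^{O(r(1+E))}$ joint sketches per node. Since $s^s=2^{O(E)}$, the final checks also fit in the time bound.
\end{proof}

\subsection{The Algorithm}

If $H$ has no terms then $f=0$, and we stop. Otherwise we proceed in four steps.
\begin{enumerate}
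\item Declare $x$ relevant if $H$ has a term $W$ with $f(W\setminus\{x\})=0$. Declare distinct tuples $x,y$ adjacent if $H$ has a term $W$ with $f(W\setminus\{x\})=f(W\setminus\{y\})=0$.
\item Reject if the resulting graph is not a cograph. Otherwise let $g$ be its read-once expression. Reject if some term of $g$ has more than $s$ repeated tuples.
\item Reject if $g$ has a term $W$ with $f(W)=0$.
\item Consider every tuple $x$ and every $\cdot$-node of $g$ with distinct children $v,v'$ such that $x$ is below $v'$. Reject if $H$ has a term $W$ that avoids all tuples below $v$ and has $f(W\setminus\{x\})=0$.
\end{enumerate}
If no step rejects, return $g$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} A term $W$ of $H$ contains a prime implicant. If $f(W\setminus\{x\})=0$, then every prime implicant inside $W$ contains $x$. Conversely, each prime implicant is the underlying set of a term, and deleting any of its tuples makes $f$ false. So Step~1 computes $G_{co}$.

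For the same reason, Step~4 rejects iff some prime implicant $P$ contains $x$ and has no tuple below $v$, for one of the pairs considered. Now $P$ is a nonempty clique of $G_{co}$. We claim that such $x$ and $v$ exist iff $P$ is not a maximal clique.

Suppose they exist. Let $u$ be the parent of $v$, and let $y$ be a tuple below $v$. For $x'\in P$ below $u$, the least common ancestor of $x'$ and $y$ is $u$. For any other $x'\in P$, it is the least common ancestor of $x'$ and $x$. In both cases it is a $\cdot$-node, so $y$ extends $P$.

Conversely, suppose $y$ extends $P$. Let $u$ be the lowest ancestor of $y$ that has some $x\in P$ below it. Then $u$ is the least common ancestor of $x$ and $y$, so it is a $\cdot$-node. Its child $v$ containing $y$ has no tuple of $P$ below it. This proves the claim.

If $f$ is read-once, then $f=g$. Its prime implicants are thin and are the maximal cliques of $G_{co}$, so no step rejects. If no step rejects, then $g\le f$ by Step~3. By Step~4, every prime implicant of $f$ is a maximal clique, hence a term of $g$. So $f\le g$ as well.

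\emph{Time complexity.} The maximum number of repeated tuples in a term of $g$ is found in one upward pass, so Step~2 is polynomial. Two tuples of the same simple table never share a prime implicant, so they are not adjacent. Hence $g$ is thin once Step~2 has been passed. Steps 1, 3 and~4 are then $O(N^2)$ applications of Lemma~\ref{lem:search}.
\end{proof}

\section{Discussion of Time Complexity}\label{sec:disc}

The bounds above show where the polynomial-time result of~\cite{RPT} ends.

\begin{corollary}
\ro{} is solvable in polynomial time in each of the following cases:
\begin{enumerate}
\item $r=1$ and $s=O(\log^{1/3}N)$;
\item $r=1$, $\alpha\geq2$ is fixed, and $s=O(\log N/\log\log N)$;
\item $s=0$ and $r=O(\log N)$.
\end{enumerate}
Under ETH, each statement becomes false if its bound in terms of $N$ is multiplied by any function of $N$ that tends to infinity.
\end{corollary}

\begin{proof}
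In each case $r(1+E)=O(\log N)$, so Theorem~\ref{thm:upper} gives polynomial time.

Our reductions produce instances of size $2^{o(\nu)}$ with $s=O(\nu^{1/3})$, $s=O(\nu/\log\nu)$ and $r=O(\nu)$, respectively. Fix $\varepsilon>0$ and pad the database to $N=2^{\varepsilon\nu}$ with a table that the query does not mention. For large $\nu$, the padded instance obeys the enlarged bound. An algorithm running in time $N^c$ would then decide 3-colorability in time $O(2^{c\varepsilon\nu})$, for every $\varepsilon>0$.
\end{proof}

Our lower bounds concern combined complexity. For a fixed query the irredundant DNF has polynomial size, and read-once detection is polynomial by~\cite{GMR}. We have not optimized the factor $N^{O(1)}$, and we claim no speedup over~\cite{RPT} when $r=1$ and $s=0$.

\section{Related Work}

The closest results are those of~\cite{SDG,RPT}, which treat $r=1$ and $s=0$. For general monotone formulas, Elbassioni, Makino and Rauf~\cite{EMR} proved read-once recognition coNP-complete. Kozachinskiy~\cite{Koz} showed that this persists for a conjunction of two read-once formulas, and hence by duality for a disjunction. By Theorem~\ref{thm:upper}, the disjunction of two self-join-free lineages is easy, because the tuple values are available. Like the reduction in~\cite{Koz}, ours arrange that a formula is read-once exactly when one of its conjuncts is redundant.

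Bienvenu, Figueira and Lafourcade~\cite{BFL} show that relevance is NP-hard for chain queries. They also show that it is no harder than query evaluation for each fixed \emph{self-join width}. That parameter counts the variables that can be affected when two subgoals map to the same tuple. It is incomparable with $s$: it can be zero for large $s$, and unbounded for $s=2$ when the arity is unbounded.

Several of our tools are borrowed. Encoding information in permutations to obtain $s\log s$ exponents goes back to Lokshtanov, Marx and Saurabh~\cite{LMS}. Grouping the vertices of a bounded-degree graph is used in a similar way by Cygan et al.~\cite{CFG}. Hashing values in order to check disequalities is the color-coding method~\cite{AYZ}, which Papadimitriou and Yannakakis~\cite{PY} applied to queries. Keeping a linear basis of the constraints is a sparsification idea of Jansen and Pieterse~\cite{JP}; see also~\cite{LW}. In Lemma~\ref{lem:refute} the constraints depend on a term that is not yet known, so we guess the basis through the mask.

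\section{Conclusions and Future Work}

Read-once detection from a provenance graph is fixed-parameter tractable in the number of self-joined subgoals and the number of disjuncts. Under ETH, we have found the optimal exponent for single queries, at arities from two upwards, and for unions without self-joins.

We have not shown that the product $r(1+E)$ is optimal when unions and self-joins occur together. For fixed arity, part of the sketch could perhaps be shared among the disjuncts. The crossword query is also highly cyclic, which leaves open the optimal exponent for acyclic queries of unbounded arity.

\appendix

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Let $\rho=s/\sqrt{\ba}$, so that $1\le\rho\le s$. Put
\[
q=\lceil2\rho^{1/3}\rceil,\qquad p=\Bigl\lfloor\sqrt{s/(66q)}\Bigr\rfloor,\qquad m=\max\bigl(1,\lfloor\sqrt{\ba}/210\rfloor\bigr).
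\]
Then $2\le q\le3\rho^{1/3}\le3s^{1/3}$ and $66p^2q\le s$. Since $s/q$ tends to infinity, so does $p$. For large $s$,
\[
p^2\ge\frac{s}{70q}\ge\frac{s}{210\rho^{1/3}}\ge\max\Bigl(\frac{\sqrt{\ba}}{210},\ \frac{s^{2/3}}{210}\Bigr).
\]
This is at least $m$ and at least $q$, which gives item~1.

If $m\ge2$, then $m^2+3\le(210m)^2\le\ba\le\alpha$, which gives item~2.

We have $p^2q=\Theta(s)$ and $m^2=\Theta(\ba)$. Also $\log q=\Theta(\log(2\rho^2))$, where $2\rho^2=2s^2/\ba$. Together with $\log(q!)=\Theta(q\log q)$ and $E\ge s\ba$, these give item~3.

Finally, $E/p^2=\Omega(m^2q)=\Omega(\ba\rho^{1/3})=\Omega(s^{1/3})$, which completes item~4.
\end{proof}

\section{Proofs from Section~\ref{sec:algo}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Encode values and table names as distinct bit strings of one length, and pad all vectors with zeros to length $\ell$. A tuple \emph{matches} a subgoal if it is in the right table and respects the subgoal's constants and repeated variables.

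A thin set $W$ has at most one tuple that matches a simple subgoal $B$. So the bit that says whether there is such a tuple is a register. So is the value that this tuple gives to a variable $x$ of $B$, taken to be $0$ if there is no such tuple. Constants, sums and concatenations of registers are again registers.

Let $\lambda_0$ be the concatenation of the following registers:
\begin{itemize}
\item for each simple subgoal, its match bit plus $1$;
\item for each variable shared by two simple subgoals, the sum of the two values that it receives.
\end{itemize}
Then $\lambda_0(W)=0$ iff the simple subgoals are matched consistently in $W$. Assume that this is so.

Call a position of a repeated subgoal \emph{pinned} if it holds a constant, or a variable that occurs in a simple subgoal. The value required at a pinned position is a register. It remains to express that each $t_A$ matches $A$ and has the required values at its pinned positions, and that the tuples $t_A$ agree on shared variables. Below, a key takes the value $0$ wherever its description does not apply.

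\emph{Case $\alpha\le s$.} The keys are the table name and the $\alpha$ columns. For each $A$, one condition compares the table name of $t_A$ with a constant register. One condition per pinned position compares that column with its register. For any two positions of repeated subgoals that hold the same variable, one condition compares the two columns. Thus $K\le\alpha+1$ and $J\le s(\alpha+1)$.

\emph{Case $\alpha>s$.} For each $A$, introduce one key and one register, and require them to be equal. If $t$ matches $A$, the key is the bit $1$ followed by the values of $t$ at the pinned positions of $A$. The register is the bit $1$ followed by the required values. This takes care of matching and of pinned positions.

If $\alpha\le s^2$, express the shared variables with the $\alpha$ columns as keys, as in the first case. If $\alpha>s^2$, introduce instead a key $\kappa_{AB}$ for each ordered pair of distinct repeated subgoals. On a tuple matching $A$, it lists the values of the variables common to $A$ and $B$, in a fixed order of the variables. The conditions are $\kappa_{AB}(t_A)=\kappa_{BA}(t_B)$. In both subcases $K\le s+\ba\le2\ba$ and $J\le s$.
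\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
We use a standard construction; compare~\cite{AGHP}. Let $U=O(s^3+1)$ bound the number of active vectors. Take the least $b$ with $2^b\ge2U^2$, and let $n=b+\lceil\log\ell\rceil$. View $v\in\F_2^\ell$ as a polynomial of degree less than $\ell$ over $\F_2$.

For $\xi,\eta\in\F_{2^n}$, let $h_{\xi,\eta}(v)$ be the first $b$ coordinates of $\eta\cdot v(\xi)$ in a fixed basis. These $4^n=N^{O(1)}$ maps are linear.

Let $v\ne0$ and choose $\xi,\eta$ uniformly. Then $v(\xi)=0$ with probability at most $\ell/2^n\le2^{-b}$. If $v(\xi)\ne0$, then $h_{\xi,\eta}(v)$ is uniform. So $h_{\xi,\eta}(v)=0$ with probability at most $2^{1-b}$. Applying this to the differences of active vectors, the probability of any collision is at most $\binom U2 2^{1-b}\le1/2$.
\end{proof}

\end{document}
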